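# Grokking Times of Modular Polynomials for Langevin-Trained Mixtures of Deep Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks generalize on the separable modular polynomials $h(g_1(x)+g_2(y))$ and $h(g_1(x)g_2(y))$, and are observed to fail on others across architectures. We prove a version of this observation for uniform mixtures of polynomially many deep "experts". The experts are analytic, of polylogarithmic size, and odd in each token embedding. All weights are trained by weakly coupled Langevin dynamics on the cross-entropy loss, using a constant fraction of the table of a bounded-degree polynomial modulo a large prime $p$.

(i) For every such architecture, a non-separable polynomial outside an explicit exceptional family leaves the predicted probabilities at chance for time $\exp(p^{1/200})$. (ii) If the experts carry sine gates and have nonzero mean before gating, separable polynomials are learned in quasi-polynomial time. (iii) With an explicit three-layer expert, every polynomial is learned in the long-time limit. For this last network, the obstacle to learning the "non-learnable" polynomials is training time alone.

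## 1 Introduction

Power et al. (2022) found that networks grok some modular polynomials and not others. Building on Gromov (2023), Doshi, He, Das and Gromov (2024) proposed that the learnable ones are those reducible to a modular sum or product. Their *strong generalization* hypothesis extends this proposal from two-layer networks to general architectures. They also built a deeper network that computes any modular polynomial, and suggested training mixtures of such experts. This raises a puzzle: if depth makes every polynomial expressible, why should the classification survive it?

The closest rigorous results leave this open. Mohamadi et al. (2024) show that bounded-norm two-layer interpolators generalize on addition. He et al. (2026) analyze two-layer training on complete group tables. Kam et al. (2026) classify the tasks that a restricted network can represent. Gu et al. (2026) show that minimum-norm networks learn abelian group tables, and that no learner predicts a random Latin square. These negative results rest on a lack of capacity or of information, and neither is lacking for a deep network trained on a polynomial. Grokking has also been described as a first-order transition (Rubin et al., 2024) and as escape from a metastable state (Ersoy & Wiesner, 2026).

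In this work we show that the *lifetime* of such a state distinguishes the two classes. The lower bound holds for every expert satisfying two structural conditions, even one whose hidden layers start with the right circuit. We then give a three-layer expert for which the same dynamics eventually learns every polynomial. The algebraic input is Tao's (2015) work on expanding polynomials. Other borrowed techniques are credited where they are used.

## 2 Mixtures of Deep Experts

Consider $f\in\mathbb F_p[x,y]$ of degree at most $d$, depending on both variables. Discard the at most $2d$ rows and columns of its table on which $f$ is constant, and call the remaining set of inputs $\Omega$. Each input enters the training set independently with probability $\alpha\in(0,1)$, with indicator $M(x,y)$. Put
$$T(x,y,z)=\mathbf 1[(x,y)\in\Omega,\ z=f(x,y)].$$
Let $\nu$ and $\hat\nu$ be the label frequencies on $\Omega$ and on the training set.

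Throughout, $d,\alpha,C_0$ are fixed, $p\to\infty$, and
$$\ell=\log p,\qquad \Lambda=\ell^{C_0},\qquad \beta=\ell^{-C_1},\qquad N=p^{100}.$$
Here $C_1$ is any constant sufficiently large in terms of $C_0$. The notation $\tilde O$ hides powers of $\ell$ that do not depend on $C_1$. All estimates are uniform in $f$.

### 2.1 Architecture

There are $3p$ *tokens*, of three colours: rows $x$, columns $y$ and labels $z$. An expert has embeddings $u_x,v_y,w_z\in\mathbb R^r$ and hidden parameters $\xi\in\mathbb R^r$, collected in $\theta$. The outputs of one expert and of the mixture are
$$\Phi[\theta](x,y,z)=\Phi(u_x,v_y,w_z;\xi/\sqrt p),\qquad F=\frac{\sqrt p}{N}\sum_{k=1}^N\Phi[\theta_k].$$
The vector $\xi/\sqrt p$ is the displacement of the hidden weights from common initial values, which may be random or pre-trained. We assume:

* **(H1)** $r\le\Lambda$, and every partial derivative of $\Phi$ of order $k\ge0$ is bounded by $k!\,\Lambda^{k+1}$.
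* **(H2)** For some diagonal sign matrix $J$, applying $J$ to any one of $u,v,w$ negates $\Phi$.

Condition (H1) covers MLPs and attention networks of any fixed depth and polylogarithmic width, with smoothly clipped parameters and activations such as $\tanh$, $\sin$ or $t^2$.

Any network $\Psi$ can be made to satisfy (H2) by antisymmetrizing over the signs of $u,v,w$. Alternatively, each token can be given one extra *gate* coordinate:
$$\Phi=\sin u^0\,\sin v^0\,\sin w^0\cdot\Psi .\tag{1}$$

### 2.2 Training

Predictions are $q(x,y,\cdot)=\operatorname{softmax}(F(x,y,\cdot)+\text{bias})$. Let $L(F)$ be the total training cross-entropy, minimized over the output bias. Labels absent from the training set are dropped. The function $L$ is smooth and convex, with $1$-Lipschitz gradient. The residual satisfies
$$R(F):=-\nabla L(F)=M(T-q),\qquad \sum_{x,y}R(x,y,z)=0 .$$

The parameters $\Theta=(\theta_k)_k$ start from the standard Gaussian law $\gamma$. They follow gradient flow with weight decay and noise:
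$$d\Theta=-\nabla U\,dt+\sqrt2\,dW,\qquad U=\tfrac12|\Theta|^2+\lambda L(F),\qquad \lambda=N\beta/p.\tag{2}$$
The *test score* is the average of $q(x,y,f(x,y))$ over held-out inputs. A score of $1-o(1)$ implies test accuracy $1-o(1)$.

## 3 Non-separable Polynomials

Call $f$ *separable* if it equals $h(g_1(x)+g_2(y))$ or $h(g_1(x)g_2(y))$ for polynomials $h,g_1,g_2$ over $\mathbb F_p$.

Call $f$ *exceptional* if, over $\overline{\mathbb F}_p$, some $f-c$ has both a nonconstant factor in one variable and a repeated irreducible factor involving both variables. A polynomial with constant leading coefficient in each variable is never exceptional. Neither is any polynomial in the two tables of Doshi et al. (2024).

**Theorem 1.** *Assume (H1) and (H2), and let $f$ be neither separable nor exceptional. With probability $1-o(1)$, for all $t\le t_*:=\exp(p^{1/200})$ and all $x,y,z$,*
$$q_t(x,y,z)=(1+o(1))\,\hat\nu(z).$$
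*In particular, the test score is $O(1/p)$. If also $\mathbb E_\gamma\Phi^2\ge1/\Lambda$, then for $1\le t\le t_*$ the correct label has the largest entry of $F_t(x,y,\cdot)$ on every training input.*

The proof uses one arithmetic fact. For a tensor $R$, let $R(a,b,c)$ be its trilinear form. Let $\|R\|_\square$ be the supremum of $|R(a,b,c)|$ over $a,b,c\in[-1,1]^p$.

**Proposition 2.** *If $f$ is neither separable nor exceptional, then $\|T-\mathbf 1_\Omega\otimes\nu\|_\square=O(p^{2-1/16})$.*

This bound does not restrict what a deep expert can compute, as Section 5 shows. It does imply that the dynamics contracts within distance $p^{1/300}$ of a *typical* expert. Noise takes a stretched-exponential time to carry an expert that far from typical trajectories. Appendices A and B contain the proofs.

## 4 Separable Polynomials

Now consider a separable $f=h(g_1\circ g_2)$, where $\circ$ is the operation of $G=\mathbb F_p$ or $G=\mathbb F_p^\times$. On $\Omega$, orthogonality of characters gives
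$$T(x,y,z)=\frac1{|G|}\sum_\chi\chi(g_1(x))\,\chi(g_2(y))\sum_{s\in G:\,h(s)=z}\overline{\chi(s)} .\tag{3}$$
This identity underlies the periodic solutions of Gromov (2023) and Doshi et al. (2024). Here it supplies directions along which an expert faces only a polylogarithmic energy barrier.

**Theorem 3.** *Let $\Phi$ satisfy (H1) and have the gated form (1), with $|\mathbb E_\gamma\Psi|\ge1/\Lambda$. Let $f$ be separable. There is a constant $C$ such that, for every $t_1\ge\exp(\ell^{C})$, the expected test score at a uniformly random time in $[0,t_1]$ is $1-o(1)$.*

The proof is in Appendix C.

## 5 Arbitrary Modular Polynomials

Consider the gated expert (1) built on the three-layer MLP
$$\Psi=1+\Big\langle w,\ \sin\big(W_2\,(W_1(u\oplus v))^2+b_2\big)\Big\rangle .\tag{4}$$
Here $u,v\in\mathbb R^{m}$ with $m=(d+1)\lceil\log_2p\rceil$, and the hidden widths are $2m$ and $2$. Every parameter in (4) enters through the clip $s\mapsto3\tanh(s/3)$. The initial hidden parameters are arbitrary numbers bounded by $\Lambda$.

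Cauchy's estimates give (H1) for large $C_0$. Also $\mathbb E_\gamma\Psi=1$. So Theorems 1 and 3 both apply.

### 5.1 Analytical solution

We use binary decomposition, as is standard in lattice cryptography. Write $f=\sum_{i\le d}a_i(x)y^i$, and let $v_{ij}(y)$ be the $j$th bit of $y^i\bmod p$. For a frequency $\omega\in\mathbb F_p$, let $u_{ij}(x)$ be the fractional part of $2^j\omega a_i(x)/p$. Then
$$\langle u(x),v(y)\rangle\equiv\omega f(x,y)/p\pmod 1 .$$

Let the first layer compute $(u_{ij}\pm v_{ij})^2$. Let the second compute the sine and cosine of $2\pi\langle u,v\rangle$. Take $w_z=(\sin,\cos)(2\pi\omega z/p)$ and set all gates to $\pi/2$. All weights are at most $2$ in size, and
$$\Phi=1+\cos\big(2\pi\omega(f(x,y)-z)/p\big).\tag{5}$$
The average of (5) over $\omega$ equals $1+T$ on $\Omega$.

### 5.2 Trained networks

**Theorem 4.** *With the expert (4), every polynomial $f$ as in Section 2 satisfies $\lim_{t\to\infty}\mathbb E[\text{test score}]=1-o(1)$.*

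The proof is in Appendix C. Thus one network, with one set of hyperparameters, learns every polynomial. Outside the exceptional family, it does so in quasi-polynomial time if and only if the polynomial is separable.

## 6 Discussion

For the mixtures studied here, the classification of Doshi et al. (2024) survives depth as a statement about training time, although it can fail completely at equilibrium.

Some exception in Theorem 1 is necessary. For $f=xy(x+y+1)^2$, the Legendre symbol of a nonzero output is the product of those of the inputs. Lemma C.2, applied to these symbols, shows that a gated network leaves the plateau in quasi-polynomial time. We do not know how long full generalization takes for non-separable exceptional polynomials.

Our results do not settle the strong hypothesis for standard training:

* They are asymptotic, use very many narrow experts, and require (H2).
* They concern Langevin dynamics rather than Adam, with hidden weights decaying toward their initial values.
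* The coupling $\beta$ is small, so memorization on the plateau has a small margin.
* Theorem 1 controls predicted probabilities. It does not control the argmax of the vanishing held-out logits, which may benefit from duplicate rows of the table.

## A Proof of Proposition 2

We use four published facts, for $p$ large. "Definable" means definable by a formula of bounded length with parameters in $\mathbb F_p$.

1. If $f$ is not separable, the map $(x,x',y,y')\mapsto(f(x,y),f(x,y'),f(x',y),f(x',y'))$ has a Jacobian that is not identically zero (Tao, 2015, §7).
2. A definable $E\subset V\times V'$ admits bounded definable partitions of $V$ and $V'$ such that, on each product of parts, $\mathbf 1_E$ is constant up to an error $O(p^{-1/4}|V||V'|)$ in every rectangle sum (Tao, 2015, Lemma 5).
3. A definable subset of $\mathbb F_p$ is a bounded Boolean combination of sets $\{z:\exists t\ Q(z,t)=0\}$ with $\deg Q=O(1)$ (Kiefe, 1976).
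4. One can write $f=h(g)$ over $\mathbb F_p$ with $g$ non-composite over $\overline{\mathbb F}_p$. For every algebraically closed $k\supset\mathbb F_p$, the field $k(g)$ is then algebraically closed in $k(x,y)$ (Schinzel, 2000; Bodin et al., 2009).

For $a,b\in[-1,1]^p$, two applications of Cauchy–Schwarz give
$$\Big|\sum a_xb_ym(x,y)\Big|^4\le p^4\sum m(x,y)m(x,y')m(x',y)m(x',y').\tag{6}$$

**Reduction to definable sets.** Take $m=c\circ f$ with $c$ bounded. By Fact 1, the sum on the right of (6) equals
$$\sum_{z\in\mathbb F_p^4}n(z)\prod_{i=1}^4c(z_i)+O(p^3),$$
where $n(z)\le d^4$ counts the nonsingular preimages of $z$.

Apply Fact 2 to each set $\{n\ge j\}\subset\mathbb F_p\times\mathbb F_p^3$, and take the common refinement of the partitions of $\mathbb F_p$. If $c$ has mean zero on each part, the sum is $O(p^{15/4})$. Hence $T(a,b,c)=O(p^{2-1/16})$ for such $c$.

It remains to show, for each part $S$ and some constant $\kappa_S$, that
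$$\sum a_xb_y\big(\mathbf 1_S(f(x,y))-\kappa_S\big)=O(p^{2-1/8}).\tag{7}$$
Testing with the indicators of the retained rows and columns then identifies $\kappa_S$ with $\nu(S)$, up to $O(p^{-1/8})$.

**Reduction to curves.** Apply Fact 3 to $h^{-1}(S)$. The existence of a root is a polynomial in the number of roots, and products of root counts count points on fibre products. Components that are not geometrically irreducible have $O(1)$ rational points. So, outside $O(1)$ points, $\mathbf 1_{h^{-1}(S)}$ is a bounded combination of the fibre counts $N_\Gamma$ of geometrically irreducible curves $\Gamma\to\mathbb A^1$ of bounded degree.

Use (6) with $m=N_\Gamma\circ g-1$. We claim that the pullbacks of $\Gamma$ at the four corners of the rectangle are linearly disjoint field extensions of $\overline{\mathbb F}_p(x,x',y,y')$. Given this, the Lang–Weil bound shows that every subproduct of the four counts sums to $p^4+O(p^{7/2})$. This proves (7).

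**Linear disjointness.** Let $k=\overline{\mathbb F_p(x',y')}$. Let $E$ be the compositum of the separable closures of $k(x)$ and $k(y)$; it contains the extensions at the other three corners. Let $K/k(g)$ be the Galois closure of $k(\Gamma)$. By symmetry it suffices to show that $K_0:=K\cap E$ equals $k(g)$.

By Fact 4, automorphisms of $K/k(g)$ extend to automorphisms fixing $k(x,y)$. These preserve $E$, so $K_0/k(g)$ is Galois. It is tame because its degree is bounded. If it is nontrivial, Riemann–Hurwitz gives a finite branch point $z_0$, with common ramification index $e\ge2$.

The extension $E/k(x,y)$ is unramified at every irreducible polynomial involving both variables. So each such factor of $g-z_0$ has multiplicity divisible by $e$:
$$g-z_0=A(x)B(y)Q(x,y)^e ,$$
where $Q$ has only such factors.

* If $A$ and $B$ are constant, then $g$ is composite.
* If $Q$ is constant, then the Jacobian in Fact 1 vanishes.
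* Otherwise $f$ is exceptional.

All three cases are excluded. ∎

## B Proof of Theorem 1

Write $\|R\|_\sigma$ for the supremum of $|R(a,b,c)|$ over unit vectors. Write $\|R\|_L$ for the largest $\ell_1$ norm of an axis-parallel line of $R$. By Schur's test, every slice of $R$ has operator norm at most $\|R\|_L$. Splitting unit vectors at the level $p^{-1/2+\delta}$ therefore gives
$$\|R\|_\sigma\le3p^{1/2-\delta}\|R\|_L+p^{-3/2+3\delta}\|R\|_\square .\tag{8}$$

Let $\mathcal R$ be the set of tensors with $\|R\|_L\le A$ and $\|R\|_\square\le Ap^{2-1/16}$, for a large constant $A$. By (8), they satisfy $\|R\|_\sigma=O(p^{1/2-1/64})$.

With probability $1-o(1)$ over the training set,
$$\|F\|_L\le1\quad\Longrightarrow\quad R(F)\in\mathcal R .\tag{9}$$
Indeed, the bias equation gives $q=e^{O(\|F\|_\infty)}\hat\nu=O(1/p)$ and then $|q(x,y,\cdot)-\hat\nu|_1=O(1/p)$. Hoeffding's inequality, with a union bound over sign vectors, gives $\|(M-\alpha)(T-\nu)\|_\square=O(p^{3/2})$ on $\Omega$. It also gives $|\hat\nu-\nu|_1=\tilde O(p^{-1/2})$. Now apply Proposition 2, and fix such a training set.

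Let $R^\Psi[\theta]$ denote the entrywise product of $R$ and $\Psi[\theta]$. Put
$$P_R(\theta)=\beta p^{-1/2}R^\Phi[\theta](1,1,1).$$
Each expert in (2) obeys
$$d\theta=(-\theta+\nabla P_{R_t}(\theta))\,dt+\sqrt2\,dW,\tag{10}$$
with $R_t=R(F_t)$. For $R\in\mathcal R$, the second and third derivatives of $P_R$ have norm at most $p^2$ everywhere.

Until §B.5, $R_t\in\mathcal R$ is a *deterministic* continuous path, and $\vartheta$ solves (10) from a Gaussian start. Let $g$ be the Ornstein–Uhlenbeck process with the same start and noise. Put $\tau=\ell^2$. "Negligible" means $p^{-\omega(1)}$, and "w.o.p." means outside an event of negligible probability.

### B.1 A counting lemma

A *pattern* consists of:

* $n$ cells, each with one slot of each colour;
* a partition of the slots into monochromatic classes;
* a root, to which some classes are attached;
* some *links*, each joining a cell to another cell or to the root.

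We require the pattern to be connected through its classes and links. Fix tokens for the attached classes. The *value* is the sum, over tokens for the other classes, of $p^{-\#\text{links}}\prod_j|R_j(\text{cell }j)|$, where $\|R_j\|_L\le A$.

**Lemma B.1.** *(a) If all classes have even size, the value is at most $A^np^{n/2}$.*

*(b) Suppose exactly three classes are attached, one of each colour. Suppose they are odd and all other classes are even. Then the value, as a tensor in these three tokens, has $\|\cdot\|_L\le A^np^{(n-1)/2}$.*

*Proof.* The ordering argument follows the idea of Mingo and Speicher (2012). Pair the slots within each class, leaving one slot of each odd class as a leg. This gives a cubic, properly edge-coloured graph.

For any set of cells, the number of half-edges of each colour leaving it has the parity of the set. So no set has exactly one half-edge leaving it, and the three legs lie in one component.

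Consider a connected graph with $V$ cells, $i\in\{1,2\}$ fixed legs and one summed leg. Join the fixed legs to a source, the summed leg to a sink, and the source to the sink. The parity property and the degree bound make this graph 2-connected. So it has an ordering from source to sink in which every cell has an earlier and a later neighbour (Lempel et al., 1967).

Sum in reverse order. A cell with two later edges costs at most $pA$, and a cell with one costs at most $A$. Counting edges shows that $(V+1-i)/2$ cells are of the first kind. The sum is therefore at most $A^Vp^{(V+1-i)/2}$.

The case $i=2$ handles the component with legs. For a closed component with one fixed edge, cut that edge and use $i=1$. Finally, order the components so that each is joined to the root or to an earlier one. If it is joined through a class, one of its edges is fixed. If it is joined through a link, the factor $1/p$ pays for fixing an edge. ∎

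### B.2 Short times

**Lemma B.2.** *Let $t\le3\tau$.*

*(a) With probability at least $1-e^{-2\ell^4}$, the following hold at $\vartheta_t$. The Hessian of $P_{R_t}$ and its gradient in each token have norm $\tilde O(\beta)$. For every partial derivative $\Psi$ of $\Phi$ of order at most three not involving $w$, the matrix $R_t^\Psi[\vartheta_t](\cdot,\cdot,1)$ has norm $\tilde O(\sqrt p)$. The same holds with colours permuted.*

*(b) The tensor $\bar F_t=\sqrt p\,\mathbb E\,\Phi[\vartheta_t]$ has $\|\bar F_t\|_L=\tilde O(\beta)$. Entrywise,*
$$\bar F_t=\beta\int_0^tk(t-s)R_s\,ds+\tilde O(\beta^3),$$
*where $k\ge0$ and $\frac12\mathbb E_\gamma\Phi^2\le\int_0^1k\le\int_0^\infty k=\mathbb E_\gamma\Phi^2$.*

*(c) W.o.p., the solution restarted at time $\tau$ from $g_\tau$ is within distance $1$ of $\vartheta$ at time $2\tau$.*

*Proof.* We use a tree expansion, as in Bayati et al. (2015). Expand
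$$\vartheta_t=g_t+\int_0^te^{s-t}\nabla P_{R_s}(\vartheta_s)\,ds$$
formally in powers of $R$. Let $X^n$ be the term of degree $n$. Let $K$ be an even integer near $\ell^5$, and put $X=g+\sum_{n\le K}X^n$.

A coordinate of $X^n$ is a sum over rooted trees of $n$ cells. Each cell carries $\beta p^{-1/2}R_s$ and a derivative of $\Phi$ evaluated at $g_s$. Each edge differentiates both of its endpoints in the same coordinate. It either identifies two tokens or, for a hidden coordinate, is a link with factor $1/p$. We divide the $\xi$-coordinates of $X^n$ by $\sqrt p$, so that their root edge is also a link.

By (H1), the tree shapes, coordinate choices, derivative bounds and time integrals have total weight $\tilde O(1)^n$. The same description applies to the degree-$n$ part of $\Psi[X]$.

*Moments.* Expand the $K$th moment of a coordinate of $X^n$, and group terms by their coincidences of tokens. With $n'$ cells there are at most $(3n')^{3n'}$ groupings.

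Apply $J$ to the whole path of one token of $g$. This preserves the law of $g$. By (H2), it multiplies a term by $-1$ for each cell containing that token, since the signs from derivatives occur in pairs. So only even patterns survive.

Lemma B.1(a) now bounds the $L^K$ norm of the coordinate by $\tilde O(\beta)^n$. It bounds in the same way the homogeneous parts of the gradient in a token, and of the Hessian within a token.

For the matrices in (a), expand $\operatorname{tr}(\mathcal M\mathcal M^{\mathsf T})^{K/2}$ for each homogeneous part $\mathcal M$. The base cells form a connected cycle, their derivative signs again pair up, and fixing one token costs a factor $p$. So the degree-$n$ correction has operator norm $\tilde O(\sqrt p)\,\tilde O(\beta)^n$ in $L^K$.

These matrices control all other Hessian blocks. For blocks involving $\xi$, note that each factor $p^{-1/2}$ normalizes an all-ones vector.

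*Truncation.* By Markov's inequality, all these bounds hold up to a factor $e$, with probability $1-e^{-K/2}$. On that event, $\zeta\mapsto\Psi[g+\sum\zeta^nX^n]$ is holomorphic and $\tilde O(1)$ on $|\zeta|\le3$. So truncating at degree $K$ or $K-1$ costs $\tilde O(3^{-K})$. Off the event, all terms have polynomially bounded moments.

Consequently, for a constant $c>0$ and with probability $1-e^{-cK}$, two things hold on $[0,3\tau]$:

* $X$ solves (10) with integrated error at most $e^{-cK}$;
* the Hessian at $X$ is at most $1/4$ outside a set of times of measure $e^{-cK}$.

Grönwall's inequality gives $|\vartheta-X|\le2e^{-cK}$, which proves (a).

For (b), the same sign argument leaves exactly the patterns of Lemma B.1(b), so $n$ is odd. After multiplication by $\sqrt p$, the degree-$n$ part has $\|\cdot\|_L\le\tilde O(\beta)^n$. For $n=1$ the cell must be $(x,y,z)$ itself. This gives
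$$k(s)=e^{-s}\,\mathbb E\langle\nabla\Phi[g_0],\nabla\Phi[g_s]\rangle=\sum_{j\ge1}je^{-js}\|\Phi_j\|_{L^2(\gamma)}^2,$$
where $\Phi_j$ are the Hermite components.

For (c), the two expansions differ only in trees with a cell at a time before $\tau$. Their time integrals have weight at most $2^ne^{-\tau/2}$. ∎

### B.3 Concentration and stability

**Lemma B.3.** *Let $t\le3\tau$, and let $\mathcal F$ be a finite family of $1$-Lipschitz functions. Then w.o.p., and also in $L^2$,*
$$\max_{\varphi\in\mathcal F}|\varphi(\vartheta_t)-\mathbb E\varphi(\vartheta_t)|=O\big(\sqrt{\log|\mathcal F|}+\ell\big).$$

*Proof.* Put
$$Z=\min\Big\{1,\int_0^t\big(\|\nabla^2P_{R_s}(\vartheta_s)\|-\tfrac12\big)_+ds\Big\}.$$
By Lemma B.2(a), $\mathbb P(Z>1/2)\le e^{-\ell^4}$. On $\{Z<1\}$, the derivative of $\vartheta_s$ with respect to the Gaussian input has bounded Cameron–Martin operator norm. Hence $Z$ is $p^3$-Lipschitz.

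Normalize $\varphi(0)=0$ and set $\chi=\min\{1,2-2Z\}$. The gradient of $\chi\varphi(\vartheta_t)$ has norm at most $O(1)+2p^3|\vartheta_t|\mathbf 1_{Z>1/2}$. This is $O(1)$ in $L^{j}$ for $j=\ell^2$.

The Maurey–Pisier inequality (Pisier, 1986) states that
$$\big\|\,\|H(\omega)-\mathbb EH\|\,\big\|_{L^j}\le\tfrac\pi2\big\|\,\|DH(\omega)\,\omega'\|\,\big\|_{L^j}$$
for independent Gaussian inputs $\omega,\omega'$. Apply it to $H=(\chi\varphi(\vartheta_t))_\varphi$ in the maximum norm, and use Markov's inequality. ∎

We apply this lemma to nets of inverse-polynomial mesh. A supremum over one embedding $|s|\le p$ then costs only a factor $\tilde O(1)$.

**Lemma B.4.** *For $t\le3\tau$ and any derivative $\Psi$ of $\Phi$ of order at most three, w.o.p.*
$$\|R_t^\Psi[\vartheta_t]\|_\square=\tilde O(p^{2-1/64}).$$

*Proof.* Write $R=R_t$ and $\vartheta_t=(u,v,w,\xi)$. By Lemma B.3 we may freeze $\xi$ at its mean, at a cost $\tilde O(p^{3/2})$.

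*Step 1: making the test vectors local.* We use exhaustive sampling (Arora et al., 1995). Given $a,b$, put
$$H_z(s)=\sum_{x,y}R(x,y,z)\Psi(u_x,v_y,s)a_xb_y .$$
Keep each row and column with probability $\eta=p^{-2/5}$, and let $\hat H_z$ be the kept sum divided by $\eta^2$. Its variance is $\tilde O(p/\eta^2)$.

So some sample of size $O(\eta p)$ has two properties:

* $\sum_z|\hat H_z(w_z)-H_z(w_z)|=\tilde O(p^{19/10})$;
* all but $O(p^{4/5})$ labels have rescaled kept $\ell_1$ mass at most $2Ap$.

For those few labels put $c_z=0$. For the rest, let $c_z(s)$ be $\hat H_z(s)/p^{9/10}$ clipped to $[-1,1]$. Replacing the optimal $c$ by $(c_z(w_z))_z$ loses $\tilde O(p^{19/10})$.

The functions $c_z$ are $\tilde O(p^{1/10})$-Lipschitz. After rounding the sampled data, they are jointly described by $\tilde O(p^{3/5})$ bits. Now treat $b$, and then $a$, in the same way.

For each resulting triple of local rules, the sum
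$$S=\sum R(x,y,z)\Psi(u_x,v_y,w_z)\,a_x(u_x)\,b_y(v_y)\,c_z(w_z)$$
is $\tilde O(p^{8/5})$-Lipschitz. By Lemma B.3, all these sums are within $\tilde O(p^{19/10})$ of their means.

*Step 2: decoupling.* Fix the rules. For each $z$, the sum over $x,y$, with $w_z$ replaced by $s$, is $\tilde O(p^{3/5})$-Lipschitz. So it concentrates uniformly in $s$. We may therefore replace $w$ by an independent copy, changing $\mathbb ES$ by $\tilde O(p^{8/5})$. Conditionally on that copy, we do the same for $v$.

*Step 3: the decoupled mean.* By Lemma B.2(a), w.o.p. the squared interaction drift of each token has time integral at most $1$. By Girsanov's theorem, the law of token $i$ is, up to negligible mass, a measure with density $\phi_i$ of bounded norm in $L^2(\gamma)$.

The decoupled mean is thus the Gaussian integral of
$$\Psi(s,s',s'')\;R\big((a_x\phi_x)(s),\,(b_y\phi_y)(s'),\,(c_z\phi_z)(s'')\big).$$
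This is at most $\tilde O(p^{3/2})\|R\|_\sigma=\tilde O(p^{2-1/64})$. ∎

Put $\varrho=p^{1/300}$. Call $\theta$ *stable* at time $t$ if
$$|\nabla P_{R_t}(\theta+\Delta)-\nabla P_{R_t}(\theta)|\le\tfrac12|\Delta|\qquad\text{whenever }|\Delta|\le\varrho .$$

**Lemma B.5.** *For $t\le3\tau$, w.o.p. every point within $p^{-10}$ of $\vartheta_t$ is stable.*

*Proof.* Applying $J$ to all tokens of any two colours preserves the law of $\vartheta$. We use this symmetry twice. The bounds below persist under perturbations of size $p^{-10}$.

*One token moves.* Replace $u_x$ by $s$ and keep the other parameters at $\vartheta_t$. Each entry of $\nabla_{u_x}^2P$ then has mean zero by the symmetry, and is $\tilde O(\beta)$-Lipschitz in $\vartheta_t$. So it is $\tilde O(\beta)$ uniformly in $x$ and $|s|\le p$.

*Several tokens move.* Let $\Psi$ be a second derivative not involving $w$. We claim that
$$\|R^\Psi[\vartheta_t+\Delta](\cdot,\cdot,1)\|=\tilde O(\sqrt p)\qquad\text{for all }|\Delta|\le2\varrho .\tag{11}$$

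Within this ball, the norms in Lemma B.4 change by $\tilde O(p^{3/2}\varrho)$. By (8), the corresponding spectral norms are $\tilde O(p^{1/2-1/256})$ throughout it. So undoing the displacement of $w$ changes the matrix by $O(\sqrt p)$.

Call a row or column *heavy* if its token moves by more than $1/\varrho$. There are at most $m=4\varrho^4$ of these.

On the block with no heavy token, expand to first order. Lemma B.2(a) bounds the resulting terms. The remainder has Frobenius norm $\tilde O(\sqrt p)$, because the fourth powers of the displacements sum to $O(1)$.

For the heavy rows, fix their set, their new embeddings $s_x$, and a unit vector $a$ supported on them. Let $\mathcal M$ be the resulting $m\times p$ matrix. It is $\tilde O(\sqrt m)$-Lipschitz in the remaining parameters.

For each $y$ and $s'$, the sum
$$\sum_{x,z}a_xR(x,y,z)\Psi(s_x,s',w_z;\xi/\sqrt p)$$
has mean zero by the symmetry, and is $\tilde O(1)$-Lipschitz. Its supremum over $s'$ therefore has second moment $\tilde O(1)$. This gives $\mathbb E|a^{\mathsf T}\mathcal M|=\tilde O(\sqrt p)$.

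The choices of set, embeddings and $a$ have a net of logarithmic size $\tilde O(m)$. So Lemma B.3 gives $\|\mathcal M\|=\tilde O(\sqrt p+m)$ uniformly. Displacing the other parameters adds $\tilde O(\sqrt m\varrho)$. Heavy columns are symmetric, which proves (11).

*Conclusion.* To bound the change in $\nabla_uP$, first move $u$. Since $\nabla_{u_x}P$ does not involve the other rows, the one-token bound applies. Then move the remaining parameters and use (11). The other colours are symmetric, and (11) also bounds every Hessian block involving $\xi$. The total change is $\tilde O(\beta)|\Delta|$. ∎

### B.4 Long times

**Lemma B.6.** *With probability at least $1-\exp(-p^{1/180})$, every solution of (10) with the same start and noise as $\vartheta$, and with an arbitrary extra drift of norm at most $1$, stays within $\varrho$ of $\vartheta$ until time $t_*$.*

*For each $t\le t_*$, the point $\vartheta_t$ is stable w.o.p., and Lemma B.2(b) holds, with the integral restricted to a final time window of length between $\min\{t,2\tau\}$ and $3\tau$.*

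*Proof.* Let $\vartheta^n$ be the solution restarted at time $n\tau$ from $g_{n\tau}$. Call the Gaussian input *$n$-good* if:

* $\vartheta^n$ and $\vartheta^{n+1}$ are stable for the first $3\tau$ time units of their lives, apart from times of measure $p^{-10}$;
* they are within distance $1$ of each other at time $(n+2)\tau$.

By Lemmas B.2(c) and B.5, this holds w.o.p.

Put $\varrho'=\varrho/\ell$. By Gaussian isoperimetry, with the stated probability, the actual input $\omega$ lies within Cameron–Martin distance $\varrho'$ of an $n$-good input $\omega_n$, for every $n\le t_*$.

Let $\Delta$ be the difference between a perturbed solution driven by $\omega$ and one of the two stable trajectories driven by $\omega_n$. While $|\Delta|\le\varrho$, stability gives
$$|\Delta_t|\le2e^{-(t-s)/2}|\Delta_s|+4\varrho' .\tag{12}$$
In particular, $\vartheta^j(\omega)$ stays within $6\varrho'$ of $\vartheta^j(\omega_n)$ for $j=n,n+1$.

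We show by induction that every perturbed solution is within $12\varrho'$ of $\vartheta^n(\omega)$ at time $(n+1)\tau$. For $n=0$ this follows from (12).

Given the claim for $n$, the solution is within $18\varrho'$ of $\vartheta^n(\omega_n)$. By (12) it stays within $40\varrho'$, and is within $5\varrho'$ at time $(n+2)\tau$. It is then within $5\varrho'+1+6\varrho'\le12\varrho'$ of $\vartheta^{n+1}(\omega)$, which completes the induction. Since $\vartheta$ is itself such a solution, the first assertion follows.

Finally, w.o.p. $\omega$ is itself $n$-good. Then (12) holds without its last term. So $\vartheta_t-\vartheta_t^n$ is negligible for $t\in[(n+2)\tau,(n+3)\tau]$, and Lemmas B.2(b) and B.5 transfer to $\vartheta_t$. ∎

### B.5 The finite mixture

Let $\vartheta$ solve (10) with the self-consistent field $\bar R_t=R(\bar F_t)$, where $\bar F_t=\sqrt p\,\mathbb E\Phi[\vartheta_t]$. This McKean–Vlasov equation has Lipschitz coefficients, so it has a unique solution.

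As long as $\|\bar F_t\|_L\le1$, (9) gives $\bar R_t\in\mathcal R$. Lemma B.6 then improves the bound to $\tilde O(\beta)$. By continuity, the improved bound holds until time $t_*$.

Drive independent copies $\vartheta_k$ by the starts and noises of the true experts $\theta_k$. Call a time *regular* if $|F(\vartheta)-\bar F|\le p^{-40}$ and at most $Np^{-40}$ copies are unstable. By Hoeffding's inequality, a given time fails to be regular with probability at most $e^{-p}$. So with probability $1-o(1)$, the other times up to $t_*$ have negligible total measure, and Lemma B.6 holds for every $k$.

Put $E=R(F)-\bar R$ and $D=N^{-1}\sum_k|\theta_k-\vartheta_k|^2$. Stop when $|E|=p^{-5}$. Before this time the extra drift $\nabla P_E$ has norm at most $1$, so $|\theta_k-\vartheta_k|\le\varrho$ for all $k$. Taylor's formula gives
$$\frac1N\sum_k\langle\theta_k-\vartheta_k,\nabla P_E(\theta_k)\rangle\le\frac\beta p\langle E,F-F(\vartheta)\rangle+\frac D4 .$$
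Convexity of $L$ gives $\langle E,F-\bar F\rangle\le0$.

At regular times we therefore have $D'\le-D/2+p^{-36}$. At other times $D'\le p^4$. It follows that $D=O(p^{-36})$.

At regular times this gives $|E|\le|F-\bar F|\le p^{-14}$. The same bound holds at all times, up to a factor $2$: since $F-\bar F$ has polynomially bounded drift and diffusion coefficients, with probability $1-o(1)$ it changes negligibly over every time interval of length $e^{-p/2}$. So the stopping time is never reached.

Hence $\|F_t\|_\infty=\tilde O(\beta)$ for all $t\le t_*$, which gives the first assertion of Theorem 1. Since $\bar R=MT+O(1/p)$ entrywise, Lemma B.2(b) gives the second: the correct training entry is at least $\beta/(3\Lambda)$, and the others are $\tilde O(\beta^3)$. ∎

## C Proofs of Theorems 3 and 4

Condition on $M$. Let $\mu_t$ be the law of $\Theta_t$, and let $\pi\propto e^{-U}$. Write $I(\cdot\|\pi)$ for relative Fisher information. We have $\mathbb E_\gamma L=O(p^2\ell)$. The standard dissipation identity $\frac d{dt}\mathrm{KL}(\mu_t\|\pi)=-I(\mu_t\|\pi)$ then gives
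$$\mathrm{KL}(\mu_t\|\gamma)=O(N\beta p\ell),\qquad\int_0^\infty I(\mu_t\|\pi)\,dt=O(N\beta p\ell).\tag{13}$$
By convexity, the time average $\bar\mu$ over $[0,t_1]$ obeys the first bound and has $I(\bar\mu\|\pi)\le p^{O(1)}/t_1$.

### C.1 From training score to test score

**Lemma C.1.** *Suppose that, given $M$, the experts are exchangeable and obey the first bound in (13). If the expected training score is $1-o(1)$, then so is the expected test score.*

*Proof.* Let $F'$ be the mixture of the first $m=\lceil p\Lambda^2\ell^4\rceil$ experts. By Hoeffding's inequality for sampling without replacement, $\|F'-F\|_\infty=o(1)$ with probability $1-o(1)$.

By superadditivity of relative entropy, these $m$ experts have divergence $O(m\beta p\ell)=o(p^2)$ from the Gaussian law.

The fitted bias, up to an additive constant, is within $1/p$ of a fixed net of logarithmic size $O(p\ell)$, in which $-\infty$ is an allowed value. Let $S$ be the maximum over this net of
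$$\sum_\Omega(M(x,y)-\alpha)\,q'(x,y,f(x,y)),$$
where $q'$ is computed from $F'$.

If the experts were independent of $M$, we would have $\log\mathbb Ee^{sS}\le s^2p^2/8+O(p\ell)$ for $s>0$. The Donsker–Varadhan inequality therefore gives $\mathbb ES\le o(p^2)$. So the expected score on all of $\Omega$ is $1-o(1)$, and hence so is the test score. ∎

### C.2 Escape from the plateau

**Lemma C.2.** *Assume the hypotheses of Theorem 3 on $\Phi$ and $t_1$, with $f$ arbitrary. Fix a list of $p^{O(1)}$ triples $(a,b,c)$ of sign vectors. With $\bar\mu$-probability $1-o(1)$, every triple in the list has $|R(a,b,c)|\le p^2/\ell$.*

*Proof.* We use local stationarity, in the spirit of Liu et al. (2024). Put
$$s_0=\frac{1000\Lambda\ell}{\beta\sqrt p},\qquad D=ps_0^2 .$$
Then $D$ is a power of $\ell$, up to a constant, and $D\ge\ell^2$.

*Step 1: there are no cheap descents.* For a fixed vector $\Delta$, let $B$ be the set of $\Theta$ such that $U(\Theta+\Delta)\le U(\Theta)-D$ and $U\le U(\Theta)+250D$ along the segment.

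Write $\bar\mu=\phi^2\pi$, and use
$$\phi(\Theta)^2\le2\phi(\Theta+\Delta)^2+2|\Delta|^2\int_0^1|\nabla\phi(\Theta+s\Delta)|^2ds .$$
Integrating over $B$ and translating gives
$$\bar\mu(B)\le2e^{-D}+e^{250D}|\Delta|^2I(\bar\mu\|\pi).$$

We apply this to the moves that add $s(\pm a,\pm b,\pm c)$ to the gates of one expert, with $s\le s_0$ on a grid of mesh $N^{-2}$. There are polynomially many such moves. So for large $C$, with probability $1-o(1)$ none of them is such a descent, and $|\Theta|\le N$.

Let $\varphi_\sigma(s)$ be the change in $U$ along the move with signs $\sigma$. Consider any set of at most eight sign choices. Their average cannot both stay below $26D$ on $[0,s_0]$ and be at most $-2D$ at $s_0$. Otherwise, stop when some $\varphi_\sigma$ first reaches $-2D$. Until then every $\varphi_\sigma$ is at most $222D$, and rounding to the grid gives a forbidden descent.

*Step 2: averaging over signs.* Put
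$$\tilde\Psi=\cos u^0\cos v^0\cos w^0\,\Psi,\qquad Q_k=\beta p^{-1/2}R^{\tilde\Psi}[\theta_k](a,b,c).$$
Moving one expert changes $\lambda L$ by minus the change in $P_R(\theta_k)$, up to an error of at most $1$. Use the addition formula for sine, and average over the four sign choices with product $\pm1$. The result is at most
$$\tfrac32ps^2+(1-\cos^3s)P_R(\theta_k)\mp Q_k\sin^3s+1 .\tag{14}$$

Averaging over all eight choices removes $Q_k$. Step 1 then forces $P_R(\theta_k)>-4p$ for every $k$. Convexity of $L$ gives
$$\frac1N\sum_kP_R(\theta_k)=\frac\beta p\langle R,F\rangle\le\frac\beta pL(0)\le p .$$
So at least three quarters of the experts have $P_R(\theta_k)\le16p$.

*Step 3: most experts feel the residual.* By the bias equation, every slice of $R$ has $\ell_1$ norm $O(p)$. Hence $\theta\mapsto R^{\tilde\Psi}[\theta](a,b,c)$ is $\tilde O(p^{3/2})$-Lipschitz. Its Gaussian mean is $e^{-3/2}(\mathbb E_\gamma\Psi)R(a,b,c)$, and its Gaussian variance is $\tilde O(p^3)$.

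By (13) and Talagrand's transport inequality, we can couple the experts to independent Gaussians $g_k$ so that, with probability $1-o(1)$,
$$N^{-1}\sum_k|\theta_k-g_k|^2\le\sqrt\beta\,p .$$
The empirical first and second moments of the entries of $\tilde\Psi[g_k]$ are accurate to $N^{-1/3}$. So the variance bound holds empirically, for all $R$ at once.

Suppose $|R(a,b,c)|>p^2/\ell$. Since $\tilde O(\beta^{1/4})\ll1/(\Lambda\ell)$, at least three quarters of the experts have
$$|Q_k|\ge\beta p^{3/2}/(10\Lambda\ell).$$
Some expert satisfies this and also $P_R(\theta_k)\le16p$. For that expert and the appropriate sign, (14) stays below $26D$ and is at most $26D-99D$ at $s_0$. This contradicts Step 1. ∎

**Proof of Theorem 3.** Take real parts in (3). Write each bounded real vector as a mixture of at most $p+1$ sign vectors, by thresholding. On $\Omega$, this expresses $T$ as a combination of $p^{O(1)}$ sign triples with total coefficient mass $O(1)$.

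Lemma C.2 gives $\langle R,T\rangle=O(p^2/\ell)$ with probability $1-o(1)$. But
$$\langle R,T\rangle=\sum_{x,y}M(x,y)\big(1-q(x,y,f(x,y))\big).$$
So the training score tends to $1$, and Lemma C.1 applies. ∎

### C.3 Equilibrium

**Proof of Theorem 4.** The potential $U$ is a bounded smooth perturbation of a quadratic. So $\mu_t\to\pi$ in total variation. The measure $\pi$ minimizes $\mathrm{KL}(\mu\|\gamma)+\lambda\mathbb E_\mu L$ over all laws $\mu$.

Compare $\pi$ with the following product law. For each frequency $\omega$, place $\lceil3\ell Np^{-3/2}\rceil$ experts uniformly in a cube of side $p^{-10}$ around the solution (5). Leave the other experts Gaussian.

Each placed expert has $\tilde O(p)$ parameters and squared norm $\tilde O(p)$, so it costs $\tilde O(p)$ in relative entropy. The total cost is $\tilde O(N\sqrt p)=o(\lambda p^2)$.

Under this law, $F=3\ell\,T+\text{const}+o(1)$ entrywise on $\Omega$, w.o.p. So $\mathbb EL=o(p^2)$. It follows that
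$$\mathbb E_\pi L=o(p^2),\qquad \mathrm{KL}(\pi\|\gamma)=o(N\beta p).$$
The training score is therefore $1-o(1)$, and Lemma C.1 completes the proof. ∎
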